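# Estimating equations for longitudinal data between fixed and adaptive designs. Strong consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimating equations for longitudinal data whose weights are computed from the preceding individuals. They lie between two classical regression problems. For a fixed design, it suffices that the smallest eigenvalue $\lambda_n$ of the information matrix diverges (Lai, Robbins and Wei). For an adaptive design, $\lambda_n$ must outgrow the logarithm of the largest eigenvalue (Lai and Wei). We prove a strong law which contains both theorems, for martingale difference errors. The squared error is almost surely $O((\log\kappa_n+\log\log\lambda_n)/\lambda_n)$, where $\kappa_n$ measures the departure from an arbitrary bounded non-random design. Neither term can be removed. For bounded non-random covariates, it follows that the asymptotically optimal equation of Balan, Dumitrescu and Schiopu-Kratina has a strongly consistent root under the minimal design condition $\lambda_n\to\infty$. In the linear model, we also find how fast the conditional correlation may degenerate before the optimal equation can become inconsistent.

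## 1 Introduction

### 1.1 Background

In a longitudinal study, individual $i$ contributes a vector $y_i$ of $m$ correlated responses and an $m\times p$ matrix $X_i$ of covariates. The generalized estimating equations of [17] estimate the regression parameter $\beta$ by using a working matrix in place of the unknown correlation matrix. The authors of [1] proposed to compute this matrix from individuals $1,\ldots,i-1$. Their equation is

$$g_n(\beta):=\sum_{i=1}^n X_i^TA_i(\beta)^{1/2}\mathcal R_{i-1}(\beta)^{-1}A_i(\beta)^{-1/2}(y_i-\mu_i(\beta))=0,\tag{1}$$

where $\mu_i(\beta)$ is the mean vector and $A_i(\beta)$ is the diagonal matrix of variances. They showed that (1) is asymptotically optimal, in the sense of [12], when $\mathcal R_{i-1}$ estimates the conditional correlation consistently. They then asked when (1) has a strongly consistent root.

Let $\lambda_{\min}(n)$ and $\lambda_{\max}(n)$ be the extreme eigenvalues of the information matrix. The answer given in [1] requires, among other things, that

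$$\lambda_{\min}(n)\ge c\,\lambda_{\max}(n)^{1/2+\delta}.\tag{2}$$

Conditions of this type also appear in [10] and [20]. For least squares, two much sharper theorems are known. If the design is non-random, Lai, Robbins and Wei [15] proved that $\lambda_{\min}(n)\to\infty$ is enough. If the design depends on the past, Lai and Wei [16] proved consistency when, in addition,

$$\log\lambda_{\max}(n)=o(\lambda_{\min}(n)),\tag{3}$$

and showed that $o$ cannot be replaced by $O$.

These theorems have separate proofs, and later work has followed one or the other. Strong laws with non-random normalizing matrices are given in [13] and [9]. Estimating equations with stochastic covariates are treated in [7] and [8], under conditions at least as restrictive as (3). The self-normalized bounds of [19] replace $\log\lambda_{\max}(n)$ by $\log\log\lambda_{\max}(n)$ plus the logarithm of the condition number, which gives no gain when $\lambda_{\min}(n)$ grows slowly. Quasi-likelihood analogues of both theorems were stated in [3], but a mistake in the argument was pointed out in [21] (see also [5]).

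Equation (1) belongs to neither setting. Even if the covariates are non-random, the weights are random, and the orthogonality argument of [15] is lost. Treating the design as adaptive costs the full factor $\log\lambda_{\max}(n)$, however mild the randomness is.

### 1.2 Our contribution

We show that this factor is one end of a scale. We compare the design with a bounded non-random reference design, which may be chosen freely and need not be known to the statistician. The discrepancy is measured by a number $\kappa_n\ge1$ (Definition 3.1). Writing $\lambda_n$ for the smallest eigenvalue, we prove that

$$\|\hat\beta_n-\beta_0\|^2=O\left(\frac{\log\kappa_n+\log\log\lambda_n}{\lambda_n}\right)\quad\text{a.s.}\tag{4}$$

A non-random design is its own reference, with $\kappa_n=1$. The zero reference gives $\kappa_n=1+\lambda_{\max}(n)$. When $\kappa_n$ stays bounded, consistency holds with second moments only, and the reference may be unbounded. We know of no earlier result which connects [15] and [16] in this way.

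Our strong law is also uniform over the matrices obtained by reweighting the observations. This lets us pass to nonlinear equations without comparing $H^{-1}s$ with $V^{-1}s$ for two matrices $H\ge cV$, a comparison which is false in general.

The proof rests on a deterministic fact. Every reference design carries a family of bases, one for each sample size, in which the inverses of all the reweighted information matrices have a common square-summable bound (Proposition 3.6).

Section 2 fixes the model, and Section 3 contains the strong law (Theorem 3.2). In Section 4, we apply it to equation (1) and remove condition (2) (Theorem 4.1 and Corollary 4.3). Section 5 treats nearly singular correlation matrices and shows that our conditions are sharp. Three proofs are deferred to the appendices.

## 2 The Model Assumptions and Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_M=(v^TMv)^{1/2}$ for a non-negative definite matrix $M$. Symmetric matrices are ordered by non-negative definiteness. The value of the constant $C$ may change from line to line.

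Let $\mathbb H$ be a real separable Hilbert space. Elements of $\mathbb H^k$ are columns $x$, with $\|x\|^2=\sum_j\|x_j\|^2$, on which real matrices act in the usual way. Matrix inequalities remain valid for such columns, as one sees by expanding in an orthonormal basis of $\mathbb H$.

A filtration $(\mathcal F_n)_{n\ge0}$ is given. A sequence is *predictable* if its $i$-th term is $\mathcal F_{i-1}$-measurable. Martingale differences need only be conditionally integrable. For a martingale difference sequence $(\zeta_i)$, we consider the condition

$(M_q)$ $\quad\sup_iE(\|\zeta_i\|^q\,|\,\mathcal F_{i-1})<\infty$ a.s.

The responses $y_i$ are adapted, and the matrices $X_i=(x_{i1},\ldots,x_{im})^T$ are predictable. (In [1], they are non-random.) The function $\mu$ is infinitely differentiable on $\mathbb R$, with $\mu'>0$. For the true parameter $\beta_0\in\mathbb R^p$,

$$E(y_{ij}|\mathcal F_{i-1})=\mu(x_{ij}^T\beta_0),\qquad \mathrm{Var}(y_{ij}|\mathcal F_{i-1})=\mu'(x_{ij}^T\beta_0).\tag{5}$$

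Set $\mu_i(\beta)=(\mu(x_{ij}^T\beta))_{j\le m}$, $A_i(\beta)=\mathrm{diag}(\mu'(x_{ij}^T\beta))_{j\le m}$, $A_i=A_i(\beta_0)$ and $\varepsilon_i=y_i-\mu_i(\beta_0)$. Let $\overline R_i$ be the conditional correlation matrix of $y_i$ given $\mathcal F_{i-1}$. The *optimal equation* is (1) with $\mathcal R_{i-1}=\overline R_i$ (Proposition 3.6 of [1]).

Let $B_r$ be the closed ball of radius $r$ centered at $\beta_0$. Fix one such ball $B$, and let $s=\lfloor p/2\rfloor+2$. The working matrices $\mathcal R_n(\beta)$ are symmetric, positive definite and $\mathcal F_n$-measurable. We use the following conditions:

$(X)$ $\quad\sup_i\|X_i\|<\infty$ a.s.

$(W)$ $\quad$Almost surely, each $\mathcal R_n$ is of class $C^s$ on $B$, and $\sup_n\big(\|\mathcal R_n\|_{C^s(B)}+\sup_{\beta\in B}\|\mathcal R_n(\beta)^{-1}\|\big)<\infty$.

$(H)$ $\quad\inf_i\lambda_{\min}(\overline R_i)>0$ a.s.

Condition $(W)$ does not require the working matrices to converge.

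**Example 2.1** Non-random working matrices which do not depend on $\beta$ satisfy $(W)$ if their eigenvalues lie in a compact subset of $(0,\infty)$. The choice $\mathcal R_n=I$ gives the working independence equation. By strict monotonicity, it has at most one root once $\sum_{i\le n}X_i^TX_i$ is non-singular. We call this root $\tilde\beta_n$, and set $\tilde\beta_n=0$ if there is no unique root.

**Example 2.2** Let $r_i(\beta)=A_i(\beta)^{-1/2}(y_i-\mu_i(\beta))$. The asymptotically optimal equation of [1] uses

$$\mathcal R_n^*(\beta)=\frac1{n+1}\Big(I+\sum_{i=1}^nr_i(\beta)r_i(\beta)^T\Big).\tag{6}$$

We have added the identity matrix to the sum, which would otherwise be singular for $n<m$.

**Example 2.3** The pseudo-likelihood equation of [1], with the same modification, uses $\mathcal R_n=\mathcal R_n^*(\tilde\beta_n)$.

## 3 A Strong Law for Martingale Transforms

Let $(Z_i)_{i\ge1}$ be a predictable sequence of $m\times p$ matrices, and let $(\zeta_i)_{i\ge1}$ be a martingale difference sequence in $\mathbb H^m$. With $Z_0=I_p$, define

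$$S_n=\sum_{i=1}^nZ_i^T\zeta_i,\qquad V_n=\sum_{i=0}^nZ_i^TZ_i,\qquad\lambda_n=\lambda_{\min}(V_n).$$

For a unit vector $u$, let $\lambda_n(u)=1/(u^TV_n^{-1}u)$. Then $\lambda_n(u)\ge\lambda_n\ge1$.

A *reference design* is a non-random sequence $(G_i)_{i\ge0}$ of non-negative definite $p\times p$ matrices, with $G_0=I$. It is *bounded* if $\sup_i\|G_i\|<\infty$. We set $U_n=\sum_{i=0}^nG_i$.

**Definition 3.1** *The **distortion** $\kappa_n$ is the smallest $\kappa\ge1$ such that:*

$(D_1)$ $\quad U_n\le\kappa V_n$;

$(D_2)$ $\quad$*for each $1\le i\le n$, either $Z_i^TZ_i\le\kappa G_i$ or $V_i\le\kappa I$.*

The distortion is random and always finite. The second alternative in $(D_2)$ leaves an initial segment of the design unrestricted.

For $K\ge1$, let $\mathcal M_n(K)$ be the set of $p\times p$ matrices $H$, not necessarily symmetric, such that for all $v,v'\in\mathbb R^p$,

$$v^THv\ge K^{-1}\|v\|_{V_n}^2,\qquad|v^THv'|\le K\sum_{i=0}^n\|Z_iv\|\,\|Z_iv'\|.\tag{7}$$

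Our central result concerns the quantity

$$\Delta_n(u,K)=\sup_{H\in\mathcal M_n(K)}\|u^TH^{-1}S_n\|.$$

**Theorem 3.2** *Fix a reference design and a unit vector $u$.*

*(a) Suppose that the reference design is bounded and $(M_q)$ holds for some $q>2$. Then, almost surely, for every $K$,*

$$\Delta_n(u,K)^2=O\left(\frac{\log\kappa_n+\log\log(3\lambda_n(u))}{\lambda_n(u)}\right).\tag{8}$$

*(b) Suppose that $(M_2)$ holds, or that $\sup_iE\|\zeta_i\|^2<\infty$. Then, almost surely on the event $\{\sup_n\kappa_n<\infty,\ \lambda_n(u)\to\infty\}$, for every $K$ and every $\delta>0$,*

$$\Delta_n(u,K)^2=O\left(\frac{[\log(3\lambda_n(u))]^{1+\delta}}{\lambda_n(u)}\right).\tag{9}$$

**Remark 3.3** (The class $\mathcal M_n(K)$) Let $H=\sum_{i=1}^nZ_i^TW_iZ_i$, where $\|W_i\|\le D$ and $v^TW_iv\ge c\|v\|^2$ for all $v$. If $\lambda_n\ge2$, then $H\in\mathcal M_n(K)$ with $K=\max\{D,2/c\}$. The weights $W_i$ may depend on $n$ and on the whole sample in any way.

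For $c\ge1$, the function $x\mapsto(c+\log\log3x)/x$ decreases on $[1,\infty)$. Applying (8) to the coordinate vectors, we therefore obtain

$$\sup_{H\in\mathcal M_n(K)}\|H^{-1}S_n\|^2=O\left(\frac{\log\kappa_n+\log\log(3\lambda_n)}{\lambda_n}\right)\quad\text{a.s.}\tag{10}$$

**Remark 3.4** (The two classical theorems) The least squares error is $(V_n-I)^{-1}S_n$. From the first time that $V_n-I$ is non-singular, it lies in $\mathcal M_n(K)$ for a fixed random $K$.

1. If $G_i=0$ for $i\ge1$, then $\kappa_n=\lambda_{\max}(V_n)$. In this case, (10) gives Theorem 1 of [16], with the same moment condition and the same rate.
2. If the design is non-random and $G_i=Z_i^TZ_i$, then $\kappa_n=1$. In this case, (9) gives the coordinatewise theorem of [15], with its rate, for martingale difference errors.

The proof of Theorem 3.2 has a deterministic part and a probabilistic part. The first begins with a lemma, proved in Appendix A.

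**Lemma 3.5** *For every reference design, there exist a countable set $\mathcal N$, vectors $e_\nu\in\mathbb R^p$ and integer intervals $I_\nu=[a_\nu,b_\nu)$, where $\nu\in\mathcal N$ and $b_\nu\le\infty$, with the following properties.*

*(i) $\|e_\nu\|_{U_n}\le2$ for all $n<b_\nu$.*

*(ii) For each $n\ge0$, the set $\mathcal N_n=\{\nu:n\in I_\nu\}$ has $p$ elements. For all real numbers $c_\nu$,*

$$\max_{\nu\in\mathcal N_n}|c_\nu|\le3^p\Big\|\sum_{\nu\in\mathcal N_n}c_\nu e_\nu\Big\|_{U_n}.$$

*In particular, $(e_\nu)_{\nu\in\mathcal N_n}$ is a basis of $\mathbb R^p$.*

*(iii) The sequences $\phi_\nu=(\|e_\nu\|_{G_i}1_{\{i<b_\nu\}})_{i\ge0}$ satisfy $\sum_\nu\langle f,\phi_\nu\rangle^2\le C\|f\|^2$ for all $f\in\ell^2$, where $C$ depends only on $p$.*

In the next result, the essential point is that $w_\nu$ depends neither on $n$ nor on $H$. Bounding the entries of an inverse through polynomials in the matrix is a familiar device for band matrices [4].

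**Proposition 3.6** *Let $u$ be a unit vector, $\gamma>1/2$ and $\ell_n=1/(u^TU_n^{-1}u)$. There exist numbers $w_\nu\ge0$ with $\sum_\nu w_\nu^2\le1$, and a constant $C=C(p,\gamma)$, with the following property. Suppose that $n\ge0$, $L\ge1$, and $H$ satisfies, for all $v,v'$,*

$$v^THv\ge L^{-1}\|v\|_{U_n}^2,\qquad|v^THv'|\le L\sum_{i=0}^n\|v\|_{G_i}\|v'\|_{G_i}.\tag{11}$$

*Then $(H^T)^{-1}u=\sum_{\nu\in\mathcal N_n}c_\nu e_\nu$, where*

$$|c_\nu|\le CL^{2p}\,\ell_n^{-1/2}[\log(3\ell_n)]^\gamma\,w_\nu.\tag{12}$$

**Proof:** We first bound $u^Te_\nu$. For $l\ge0$, let $n_l=\inf\{n:\ell_n\ge2^l\}$. If $n_l<\infty$, set $v=U_{n_l}^{-1}u$ and $f_i=\|v\|_{G_i}1_{\{i\le n_l\}}$. Then $\|f\|^2=1/\ell_{n_l}\le2^{-l}$. Whenever $n_l<b_\nu$, we have

$$|u^Te_\nu|=|v^TU_{n_l}e_\nu|\le\langle f,\phi_\nu\rangle.$$

By Lemma 3.5(iii), the numbers $d_\nu\ge0$ defined by

$$d_\nu^2=\sum_{l:\,n_l<b_\nu}2^l(l+1)^{-2\gamma}(u^Te_\nu)^2$$

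satisfy $\sum_\nu d_\nu^2\le C$. If $\nu\in\mathcal N_n$ and $l=\lfloor\log_2\ell_n\rfloor$, then $n_l\le n<b_\nu$. Hence

$$|u^Te_\nu|\le C\ell_n^{-1/2}[\log(3\ell_n)]^\gamma d_\nu,\qquad\nu\in\mathcal N_n.\tag{13}$$

Let $\Gamma_{\nu\nu'}=\langle\phi_\nu,\phi_{\nu'}\rangle$. The matrix $\Gamma$ has non-negative entries. By Lemma 3.5(iii), it is an operator of norm at most $C$ on $\ell^2(\mathcal N)$. Define $w=C^{-1}\sum_{k=0}^{p-1}\Gamma^kd$, with $C$ so large that $\|w\|\le1$.

Now let $H$ satisfy (11), and set $F=(e_\nu^TH^Te_{\nu'})_{\nu,\nu'\in\mathcal N_n}$. The coefficients solve $Fc=(u^Te_\nu)_{\nu\in\mathcal N_n}$. The second inequality in (11) gives $|F_{\nu\nu'}|\le L\Gamma_{\nu\nu'}$. The first, together with Lemma 3.5(ii), gives $x^TFx\ge\|x\|^2/(CL)$.

Thus the complex eigenvalues $z_1,\ldots,z_p$ of $F$ satisfy $|z_j|\ge\mathrm{Re}\,z_j\ge1/(CL)$. Expanding the Cayley–Hamilton identity $\prod_j(I-F/z_j)=0$, we get

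$$F^{-1}=\sum_{k=0}^{p-1}\sigma_kF^k,\qquad|\sigma_k|\le CL^{k+1}.$$

Since $|(F^k)_{\nu\nu'}|\le L^k(\Gamma^k)_{\nu\nu'}$, relation (12) follows from (13). □

For the probabilistic part, we recall some standard inequalities.

**Lemma 3.7** *Let $N_n=\sum_{i\le n}d_i$ be a martingale in $\mathbb H$, and let $\langle N\rangle_n=\sum_{i\le n}E(\|d_i\|^2|\mathcal F_{i-1})$.*

*(i) For $q\ge2$, $E\sup_n\|N_n\|^q\le C_q\big(E\langle N\rangle_\infty^{q/2}+\sum_iE\|d_i\|^q\big)$.*

*(ii) If $\|d_i\|\le a$ and $\langle N\rangle_\infty\le1$, then $P(\sup_n\|N_n\|\ge x)\le2(e/(ax))^{x/a}$ for $x>0$.*

*(iii) If $\mathbb H=\mathbb R$ and $1<r\le2$, then $E\sup_n|N_n|^r\le C_r\sum_iE|d_i|^r$.*

*(iv) If $\mathbb H=\mathbb R$ and $x,y>0$, then $P(N_n\ge x+y\langle N\rangle_n\text{ for some }n)\le1/(1+xy)$.*

(See Theorems 4.1 and 3.4 of [18] for (i) and (ii), Theorems 2.2 and 2.10 of [11] for (iii), and [6] for (iv).)

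The last lemma gives a bound of Gaussian order for polynomially many directions, although the errors have only $q$ moments. It is proved in Appendix B.

**Lemma 3.8** *Let $2<q\le4$, $T\ge3$ and $N\ge1$. Suppose that $E(\|\zeta_i\|^q|\mathcal F_{i-1})\le1$ and $\|Z_i\|_F\le T$ for all $i\ge1$. Let $\Theta\subset\mathbb R^p$ be a non-random set with at most $T^N$ points. Then, with probability at least $1-C(\log T)^{1-q/2}$,*

$$\|\theta^TS_n\|\le CN(\log T)^{1/2}\quad\text{for all }n\text{ and all }\theta\in\Theta\text{ with }\|\theta\|_{V_n}\le1.$$

*The constant $C$ depends only on $p$ and $q$.*

**Proof of Theorem 3.2:** It suffices to treat a fixed integer $K$. We start with two observations.

Suppose that $(D_2)$ holds with $\kappa=T$. Let $k$ be the last index in $\{0,\ldots,n\}$ with $V_k\le TI$. Using the Cauchy–Schwarz inequality for $i\le k$, and $(D_2)$ for $i>k$, we get

$$\sum_{i=0}^n\|Z_iv\|\,\|Z_iv'\|\le T\sum_{i=0}^n\|v\|_{G_i}\|v'\|_{G_i},\quad\text{and in particular }V_n\le TU_n.\tag{14}$$

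Hence, if $\kappa_n\le T$, every $H\in\mathcal M_n(K)$ satisfies (11) with $L=KT$, and $\ell_n/T\le\lambda_n(u)\le T\ell_n$.

Next, for $H\in\mathcal M_n(K)$, set $\theta=\lambda_n(u)^{1/2}(H^T)^{-1}u$. Our task is to bound $\|\theta^TS_n\|$. By (7), $\|\theta\|_{V_n}^2\le K\lambda_n(u)^{1/2}\theta^Tu\le K\|\theta\|_{V_n}$. Therefore

$$\|\theta\|\le\|\theta\|_{V_n}\le K.\tag{15}$$

*Proof of (a).* We may assume that $q\le4$. We may also assume that $E(\|\zeta_i\|^q|\mathcal F_{i-1})\le1$. Indeed, we can replace $\zeta_i$ by $M^{-1}\zeta_i1\{E(\|\zeta_i\|^q|\mathcal F_{i-1})\le M^q\}$ and let $M$ run over the positive integers.

Fix a large number $T$. Call $n$ *admissible* if $\kappa_n\le T$ and $\log(3\lambda_n(u))\le T$. We claim that, with probability at least $1-C(\log T)^{1-q/2}$,

$$\lambda_n(u)\Delta_n(u,K)^2\le C\log T\quad\text{for all admissible }n,\tag{16}$$

where $C$ does not depend on $T$.

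Replace $Z_i$ by zero, starting from the first index at which both alternatives in $(D_2)$ fail for $\kappa=T$. This operation is predictable, and it changes nothing up to any admissible time. Now (14) holds for all $n$. Since the reference design is bounded, we also have $\|Z_i\|_F\le T$ when $T$ is large.

Let $\xi_\nu=\sup_{n<b_\nu}\|e_\nu^TS_n\|$. By (14) and Lemma 3.5(i), $\sum_{i<b_\nu}\|Z_ie_\nu\|^2\le4T$. Lemma 3.7(i) gives

$$E\xi_\nu^q\le CT^2.\tag{17}$$

Let $n$ be admissible, $H\in\mathcal M_n(K)$ and $\alpha=2p+2$. By Proposition 3.6 with $\gamma=1$, for large $T$,

$$\theta=\sum_{\nu\in\mathcal N_n}c_\nu e_\nu,\qquad|c_\nu|\le C(KT)^{2p}T^{1/2}(T+\log T)w_\nu\le T^\alpha w_\nu.$$

Set $\eta=T^{-(2\alpha+3)/(q-2)}$. Round each $c_\nu$ towards zero to a multiple of $\eta$, and call the resulting vector $\theta'$. The rounding error at $\nu$ is at most $\rho_\nu=\min\{\eta,T^\alpha w_\nu\}$, and

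$$\sum_\nu\rho_\nu^q\le\eta^{q-2}T^{2\alpha}=T^{-3}.$$

By (17) and Markov's inequality, $\sup_\nu\rho_\nu\xi_\nu\le1$ with probability at least $1-C/T$. On this event, for all admissible $n$ and all $H\in\mathcal M_n(K)$,

$$\|(\theta-\theta')^TS_n\|\le p,\qquad\|\theta-\theta'\|_{V_n}\le2pT^{1/2}\eta\le1.\tag{18}$$

A rounded coefficient is non-zero only if $T^\alpha w_\nu\ge\eta$. There are at most $(T^\alpha/\eta)^2$ such indices $\nu$, and at most $2T^\alpha/\eta$ non-zero values for each. Since $\theta'$ has at most $p$ non-zero coefficients, it lies in a non-random set $\Theta$ with

$$|\Theta|\le[1+2(T^\alpha/\eta)^3]^p\le T^N,\qquad N=N(p,q).$$

By (15) and (18), $\|\theta'\|_{V_n}\le K+1$. Applying Lemma 3.8 to $\Theta/(K+1)$, and using (18) again, we obtain (16).

Finally, take $T_j=\exp(2^j)$. The exceptional probabilities are summable. Hence, almost surely, (16) holds for every $T_j$ with $j\ge j_0$, where $j_0$ is random. Given $n$, choose the least $j\ge j_0$ for which $n$ is admissible. Then

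$$2^j\le2^{j_0}+2\log\kappa_n+2\log\log(3\lambda_n(u)).$$

Since $\log\log3>0$, this proves (8).

*Proof of (b).* By the same localization, we may assume that $\sup_iE\|\zeta_i\|^2<\infty$. Fix an integer $T$ and a rational $\delta>0$. Define

$$S_n'=\sum_{i=1}^nZ_i^T\zeta_i1\{Z_i^TZ_i\le TG_i\},\qquad\xi_\nu'=\sup_{n<b_\nu}\|e_\nu^TS_n'\|.$$

Doob's inequality and Lemma 3.5(i) give $E(\xi_\nu')^2\le CT$. With $w$ taken from Proposition 3.6 for $\gamma=(1+\delta)/2$, it follows that $\sum_\nu(w_\nu\xi'_\nu)^2<\infty$ a.s.

Consider the event $\{\sup_n\kappa_n\le T,\ \lambda_n(u)\to\infty\}$. On it, (12) yields $\|\theta^TS_n'\|=O([\log(3\lambda_n(u))]^\gamma)$, uniformly in $H$. Moreover, $V_i\le TI$ for only finitely many $i$, so $S_n-S_n'$ is eventually constant. By (15), $\|\theta^T(S_n-S'_n)\|=O(1)$. This proves (9). □

## 4 Asymptotic Existence and Strong Consistency

We return to equation (1). In this section, $V_n$, $\lambda_n$ and $\kappa_n$ are defined with $Z_i=X_i$.

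**Theorem 4.1** *Suppose that $(X)$ and $(W)$ hold and $\lambda_n\to\infty$ a.s. Assume one of the following:*

*(i) $(\varepsilon_i)$ satisfies $(M_q)$ for some $q>2$, and $\log\kappa_n=o(\lambda_n)$ a.s. for some bounded reference design;*

*(ii) $\sup_n\kappa_n<\infty$ a.s. for some reference design.*

*Then there exist random numbers $r>0$ and $n_0$ such that, almost surely:*

*(a) for every $n\ge n_0$, equation (1) has exactly one root $\hat\beta_n$ in $B_r$;*

*(b) $\hat\beta_n\to\beta_0$.*

*For each unit vector $u$, $|u^T(\hat\beta_n-\beta_0)|^2$ satisfies the bound (8) in case (i), and the bound (9) in case (ii). In case (i), relation (4) holds.*

**Proof:** We treat the dependence on $\beta$ through martingales in a Hilbert space of functions, an idea used for nonlinear least squares in [14]. Let $\mathbb H$ be the Sobolev space $W^{s,2}$ on the interior of $B$. Since $s>p/2+1$, there are continuous inclusions $C^s(B)\subset\mathbb H\subset C^1(B)$. Set

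$$C_i(\beta)=A_i(\beta)^{1/2}\mathcal R_{i-1}(\beta)^{-1}A_i(\beta)^{-1/2},\qquad W_i(\beta)=C_i(\beta)\int_0^1A_i(\beta_0+t(\beta-\beta_0))\,dt.$$

By $(X)$ and $(W)$, $\sup_i\|C_i\|_{C^s(B)}<\infty$ a.s. Hence $\zeta_i=C_i(\cdot)\varepsilon_i$ is a martingale difference sequence in $\mathbb H^m$. It satisfies $(M_2)$ by (5), and $(M_q)$ in case (i). With $H_n(\beta)=\sum_{i=1}^nX_i^TW_i(\beta)X_i$, we have the exact identity

$$g_n(\beta)=S_n(\beta)-H_n(\beta)(\beta-\beta_0).\tag{19}$$

Note that $W_i(\beta_0)=A_i^{1/2}\mathcal R_{i-1}(\beta_0)^{-1}A_i^{1/2}$. By $(X)$ and $(W)$, there exist random $c,D,r>0$ such that $B_r\subset B$ and, for all $i$, all $v$ and all $\beta,\beta'\in B_r$,

$$v^TW_i(\beta)v\ge c\|v\|^2,\qquad\|W_i(\beta)\|\le D,\qquad\|W_i(\beta)-W_i(\beta')\|\le D\|\beta-\beta'\|.\tag{20}$$

By Remark 3.3, there is a random $K$ such that $H_n(\beta)\in\mathcal M_n(K)$ for all $\beta\in B_r$ and all large $n$. The roots in $B_r$ are then the fixed points of

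$$\Phi_n(\beta)=\beta_0+H_n(\beta)^{-1}S_n(\beta).$$

In both cases, Theorem 3.2 gives

$$\sup_{\beta\in B_r}\|H_n(\beta)^{-1}S_n\|_{\mathbb H^p}\to0\quad\text{a.s.}\tag{21}$$

Hence $\Phi_n\to\beta_0$ uniformly on $B_r$.

We now show that $\Phi_n$ is eventually a contraction. Consider the doubled design $\mathrm{diag}(X_i,X_i)$, with reference $\mathrm{diag}(G_i,G_i)$ and errors $(0,\zeta_i)$. It has the same $\lambda_n$ and $\kappa_n$. For distinct $\beta,\beta'\in B_r$, let $t=c/(D\|\beta-\beta'\|)$, and use the weights

$$\begin{pmatrix}W_i(\beta)&t\,[W_i(\beta)-W_i(\beta')]\\0&W_i(\beta')\end{pmatrix}.$$

By (20), they satisfy the conditions of Remark 3.3 with constants $c/2$ and $D+c$. The first block of the corresponding vector $H^{-1}(0,S_n)$ is $t[H_n(\beta)^{-1}-H_n(\beta')^{-1}]S_n$. Thus Theorem 3.2 gives

$$\sup_{\beta\ne\beta'\in B_r}\frac{\|[H_n(\beta)^{-1}-H_n(\beta')^{-1}]S_n\|_{\mathbb H^p}}{\|\beta-\beta'\|}\to0\quad\text{a.s.}\tag{22}$$

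We have

$$\Phi_n(\beta)-\Phi_n(\beta')=H_n(\beta)^{-1}[S_n(\beta)-S_n(\beta')]+[H_n(\beta)^{-1}-H_n(\beta')^{-1}]S_n(\beta').$$

By (21), (22) and the inclusion $\mathbb H\subset C^1(B)$, the Lipschitz constant of $\Phi_n$ on $B_r$ tends to zero. Parts (a) and (b) follow from Banach's fixed point theorem. Finally, $|u^T(\hat\beta_n-\beta_0)|\le C\Delta_n(u,K)$, which gives the rates. □

**Remark 4.2** 1. The theorem applies to $\tilde\beta_n$. Hence $\hat\beta_n$ can be identified from the data: for large $n$, it is the root of (1) closest to $\tilde\beta_n$.

2. Suppose that a single positive definite matrix $\widehat R_n$, computed from the whole sample, is used for all $i\le n$, as in [17] and [2]. The conclusions still hold if $\limsup_n(\|\widehat R_n\|+\|\widehat R_n^{-1}\|)<\infty$ a.s. Indeed, $S_n$ is then a linear combination of $m^2$ martingale transforms, whose coefficients are the entries of $\widehat R_n^{-1}$. The rest of the proof is unchanged.

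We now specialize to the setting of [1].

**Corollary 4.3** *Suppose that the covariates are non-random and bounded, and*

$$\lambda_{\min}\Big(\sum_{i=1}^nX_i^TX_i\Big)\to\infty.\tag{23}$$

*(a) For any working matrices satisfying $(W)$, conclusions (a) and (b) of Theorem 4.1 hold.*

*(b) Assume also $(H)$, and that $(\varepsilon_i)$ satisfies $(M_q)$ for some $q>2$. Then Examples 2.2 and 2.3 satisfy $(W)$, and their roots obey*

$$\|\hat\beta_n-\beta_0\|^2=O(\lambda_n^{-1}\log\log\lambda_n)\quad\text{a.s.}$$

*(c) If, in addition, $\overline R_i=\overline R$ for all $i$, where $\overline R$ is non-random, then in both examples*

$$\overline M_n^{1/2}(\hat\beta_n-\beta_0)\xrightarrow{d}N(0,I).$$

*Here $\overline M_n=\sum_{i=1}^nX_i^TA_i^{1/2}\overline R^{-1}A_i^{1/2}X_i$ is the information matrix of the optimal equation.*

Part (a) is Theorem 4.1 with $G_i=X_i^TX_i$. Parts (b) and (c) are proved in Appendix C.

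**Remark 4.4** (Discussion of condition (23)) This condition is necessary. If it fails, there is a vector $v\ne0$ with $\sum_i\|X_iv\|^2<\infty$. For independent Gaussian responses, Kakutani's theorem shows that the laws under $\beta_0$ and $\beta_0+v$ are equivalent. No estimator is then consistent at both points.

Condition $(K)$ of [1] already forces bounded covariates, because $\|x_{ij}\|^2\le a_n$ in the notation used there. Compared with Theorem 4.13 of [1], we ask for more derivatives, but we drop (2) and the growth conditions $(C_1)$–$(C_5)$. (As printed in the 2008 preprint, $(C_4)$ makes $na_n\lambda_{\max}(n)$ bounded, so it is incompatible with (23).)

**Example 4.5** Let $x_{ij}=(1,\ j[i\log(i+1)]^{-1/2})^T$. Then $\lambda_{\max}(n)\asymp n$ and $\lambda_{\min}(n)\asymp\log\log n$. Both (2) and (3) fail, but Corollary 4.3 applies.

**Example 4.6** Let $(X_i^0)$ be a bounded planned design. Suppose that a rule based on the earlier responses decides whether individual $i$ is enrolled, so that $X_i=\pi_iX_i^0$ with $\pi_i\in\{0,1\}$ predictable. For $G_i=(X_i^0)^TX_i^0$, condition $(D_2)$ is automatic. The number $1/\kappa_n$ is the smallest fraction of the planned information $U_n$ retained in any direction. By Theorem 4.1, the selection costs at most the term $\log\kappa_n$ in (4), whatever the rule.

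## 5 The Optimal Equation and Sharpness of the Conditions

In the linear model, we can dispense with either $(X)$ or $(W)$. Let $\mu(x)=x$, and suppose that the working matrices do not depend on $\beta$. We now take $Z_i=\mathcal R_{i-1}^{-1/2}X_i$ and $\zeta_i=\mathcal R_{i-1}^{-1/2}\varepsilon_i$, so that $\hat\beta_n-\beta_0=(V_n-I)^{-1}S_n$. Set

$$\tau_n=\max_{0\le i<n}\max\{\|\mathcal R_i\|,\|\mathcal R_i^{-1}\|\}.$$

**Theorem 5.1** *Suppose that the covariates are non-random and $\lambda_n\to\infty$ a.s.*

*(a) If $\sup_n\tau_n<\infty$ a.s., then $\hat\beta_n\to\beta_0$ a.s., whether or not the covariates are bounded.*

*(b) If the covariates are bounded and $(\zeta_i)$ satisfies $(M_q)$ for some $q>2$, then (4) holds with $\tau_n$ in place of $\kappa_n$. In particular, $\hat\beta_n\to\beta_0$ a.s. if $\log\tau_n=o(\lambda_n)$ a.s.*

**Proof:** For $G_i=X_i^TX_i$, we have $\kappa_n\le\tau_n$. In case (a), $(M_2)$ follows from (5). Apply Theorem 3.2 and Remark 3.3. □

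For the optimal equation, $\overline R_i\le mI$. Thus part (b) replaces $(H)$ by the much weaker requirement

$$\min_{i\le n}\lambda_{\min}(\overline R_i)\ge e^{-o(\lambda_n)}.$$

The next result shows that this threshold is sharp. Its feedback mechanism is adapted from Example 1 of [16], but here it acts only through the correlation matrices.

**Proposition 5.2** *There is a conditionally Gaussian linear model of the form (5), with $p=2$, $m=4$ and the same non-random covariate matrix for all individuals, which has the following properties at $\beta_0=0$. For the optimal equation, $\log\tau_n\asymp\lambda_n\asymp n$, and the second coordinate of its root converges almost surely to $1/(2\sqrt\pi)$. The working independence estimator is strongly consistent.*

**Proof:** Let $a=1/5$. For a symmetric $2\times2$ matrix $Q\ge2a^2I$, set

$$X=a\begin{pmatrix}I\\I\end{pmatrix},\qquad R(Q)=\begin{pmatrix}I&2a^2Q^{-1}-I\\2a^2Q^{-1}-I&I\end{pmatrix}.$$

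Then $R(Q)$ is a correlation matrix with smallest eigenvalue $2a^2/\|Q\|$, and $X^TR(Q)^{-1}X=Q$.

Given the past, let $y_i$ have law $N(X\beta,R(Q_i))$, where $Q_i$ is a function of $y_1,\ldots,y_{i-1}$. The root of the optimal equation is $M_n^{-1}S_n$, with $M_n=\sum_{i\le n}Q_i$ and $S_n=\sum_{i\le n}X^TR(Q_i)^{-1}y_i$.

Let $\xi_n=2^{-n/2}S_{n,1}$, and let $\sigma_n\in\{-1,1\}$ be its sign. Starting from $Q_1=2I$ and $z_1=0$, define

$$t_n=z_n-2^{(1-n)/2}\sigma_n,\qquad z_{n+1}=\frac{z_n+t_n}2,\qquad Q_{n+1}=2^n(1,t_n)^T(1,t_n)+\mathrm{diag}(0,1).$$

Summing a geometric series gives $|z_n|<2$ and $|t_n|<3$. The matrix $(1,t_n)^T(1,t_n)+\mathrm{diag}(0,1)$ has determinant 1 and trace at most 11. Hence $Q_{n+1}\ge I/11\ge2a^2I$. By induction,

$$M_n=2^n(1,z_n)^T(1,z_n)+\mathrm{diag}(0,2n).$$

It follows that $\lambda_n\asymp n$ and $\tau_n\asymp2^n$. It also follows that the second coordinate of the root is $Y_n/(2n)$, where $Y_n=S_{n,2}-z_nS_{n,1}$.

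At $\beta_0=0$, we can write

$$S_{n+1}-S_n=2^{n/2}(1,t_n)^T\eta_{n+1}+(0,1)^T\eta'_{n+1},$$

where $\eta_{n+1}$ and $\eta'_{n+1}$ are standard normal, independent of each other and of the past. Thus $\xi_{n+1}=(\xi_n+\eta_{n+1})/\sqrt2$, and $(\xi_n)$ is stationary and ergodic, with standard normal marginals. Substitution gives

$$Y_{n+1}-Y_n=\frac{|\xi_n|-\sigma_n\eta_{n+1}}{\sqrt2}+\eta'_{n+1}.$$

Therefore $Y_n/n\to E|\xi_1|/\sqrt2=1/\sqrt\pi$ a.s. The last assertion follows from Theorem 5.1(a). □

The term $\log\log\lambda_n$ in (4) is needed already for a sample mean. Our last example shows that $\log\kappa_n$ is needed even when it is far smaller than $\log\lambda_{\max}(V_n)$. It also shows that $(D_2)$ cannot be weakened to $V_n\le\kappa U_n$.

**Example 5.3** Let $p=m=2$, and let the $\zeta_i$ be independent standard normal vectors. Set $v_i=[i\log(i+1)]^{-1/2}$ and

$$Z_i=\begin{pmatrix}1&\delta_i\\0&v_i\end{pmatrix},\qquad G_i=\mathrm{diag}(1,v_i^2),\qquad\ell_n=1+\sum_{i\le n}v_i^2\sim\log\log n.$$

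Let $t_0=1$. Let $t_k$ be the first $n\ge2t_{k-1}$ such that $\ell_n\ge2\ell_{t_{k-1}}$ and $S_{n,1}\ge(n\ell_n)^{1/2}$. These times are finite by the law of the iterated logarithm. Put $\delta_i=\frac14(\ell_{t_k}/t_k)^{1/2}$ if $t_k<i\le2t_k$ for some $k\ge1$, and $\delta_i=0$ otherwise.

Then $\sum_{i\le n}\delta_i^2\le\ell_n/8$, which implies $U_n/3\le V_n\le2U_n$. Moreover, $\kappa_n=O(\ell_n\log n)$. Hence $\log\kappa_n=O(\lambda_n)$, with $\lambda_n\asymp\log\log n$.

For $u=(0,1)^T$ and $\bar\delta_n=(n+1)^{-1}\sum_{i\le n}\delta_i$, we have

$$u^TV_n^{-1}S_n=\frac{S_{n,2}-\bar\delta_nS_{n,1}}{\lambda_n(u)},\qquad\frac{\ell_n}3\le\lambda_n(u)\le2\ell_n.$$

The scalar martingale strong law gives $S_{n,2}=o(\ell_n)$. Given $\mathcal F_{t_k}$, the event $\{S_{2t_k,1}\ge S_{t_k,1}\}$ has probability $1/2$, so it occurs for infinitely many $k$. At these times $n=2t_k$, we have $\bar\delta_nS_{n,1}\ge\ell_{t_k}/12$. Therefore

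$$\liminf_nu^TV_n^{-1}S_n\le-1/24\quad\text{a.s.}$$

## A Proof of Lemma 3.5

We construct a tree of depth $p$. Each node $\omega$ carries an interval $I_\omega=[a_\omega,b_\omega)$ and a subspace $E_\omega$. The root carries $[0,\infty)$ and $\mathbb R^p$.

Suppose that $E_\omega\ne\{0\}$, and set $t_0=a_\omega$. Let $t_{k+1}$ be the first $t\in(t_k,b_\omega)$ such that

$$\|v\|_{U_t}\ge2\|v\|_{U_{t_k}}\quad\text{for all }v\in E_\omega.\tag{24}$$

If there is no such $t$, set $t_{k+1}=b_\omega$ and stop. The children $\omega0,\omega1,\ldots$ carry the intervals $I_{\omega k}=[t_k,t_{k+1})$, which partition $I_\omega$.

Let $\nu=\omega k$. For $t\in I_\nu$, the sets $\{v\in E_\omega:\|v\|_{U_{t_k}}=1,\ \|v\|_{U_t}\le2\}$ are non-empty, compact and decreasing in $t$. Choose $e_\nu$ in their intersection, and let

$$E_\nu=\{v\in E_\omega:v^TU_{t_k}e_\nu=0\}.$$

The dimension drops by one at each generation. Let $\mathcal N$ consist of all nodes except the root. Property (i) holds by construction.

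For (ii), note that $\mathcal N_n$ is a branch $\nu_1,\ldots,\nu_p$. Let $v_j=\sum_{l\ge j}c_{\nu_l}e_{\nu_l}$. Since $v_{j+1}\in E_{\nu_j}$, orthogonality gives

$$|c_{\nu_j}|\le\|v_j\|_{U_{a_{\nu_j}}}\le\|v_j\|_{U_n}.$$

By (i), $\|v_{j+1}\|_{U_n}\le\|v_j\|_{U_n}+2|c_{\nu_j}|\le3\|v_j\|_{U_n}$. Property (ii) follows by induction.

For (iii), we may assume that $f\ge0$. Let $F_\nu^2=\sum_{i\in I_\nu}f_i^2$. Set $\psi=0$ at the root. For a node $\nu$ with parent $\omega$, set

$$\psi_\nu=\sup\Big\{\sum_{i<a_\nu}f_i\|v\|_{G_i}:\ v\in E_\omega,\ \|v\|_{U_{a_\nu}}\le1\Big\}.$$

By (i) and the Cauchy–Schwarz inequality,

$$\langle f,\phi_\nu\rangle\le\psi_\nu+2F_\nu.\tag{25}$$

Since the subspaces are nested and $a_{\omega0}=a_\omega$, we have $\psi_{\omega0}\le\psi_\omega$. If the child $\omega(k+1)$ exists, we split its defining sum at $t_k$ and use (24). This gives $\psi_{\omega(k+1)}\le\frac12\psi_{\omega k}+F_{\omega k}$, and hence

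$$\psi_{\omega(k+1)}^2\le\tfrac12\psi_{\omega k}^2+2F_{\omega k}^2.$$

Summing over finitely many children and passing to the limit, we get $\sum_k\psi_{\omega k}^2\le2\psi_\omega^2+4F_\omega^2$.

In each generation, the numbers $F_\nu^2$ add up to $\|f\|^2$. By induction, the sum of $\psi_\nu^2$ over generation $j$ is at most $4(2^j-1)\|f\|^2$. Together with (25), this proves (iii). □

## B Proof of Lemma 3.8

Let $\Lambda=\log T$, $z_i=\|Z_i\|_F$ and $h_i=\mathrm{tr}(Z_iV_i^{-1}Z_i^T)$. Indices with $z_i=0$ are omitted. For $\rho>0$, apply Jensen's inequality in an eigenbasis of $V_i$, and then use the convexity of $V\mapsto\mathrm{tr}\,V^{-\rho}$. We obtain

$$h_i^{1+\rho}z_i^{-2\rho}\le\mathrm{tr}(Z_iV_i^{-1-\rho}Z_i^T)\le\rho^{-1}(\mathrm{tr}\,V_{i-1}^{-\rho}-\mathrm{tr}\,V_i^{-\rho}).$$

Therefore

$$\sum_{i\ge1}h_i^{1+\rho}z_i^{-2\rho}\le p/\rho.\tag{26}$$

We split the observations by means of the predictable set $J=\{i:h_i>z_i^2T^{-5}\}$. Taking $\rho=1$ in (26), we get

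$$\sum_{i\in J}z_i^2\le pT^{10}.\tag{27}$$

From now on, let $\rho=(q-2)/4$. For $i\notin J$, we have $h_iz_i^2\le1/T$. Hence (26) yields

$$\sum_{i\notin J}h_i^{q/2}=\sum_{i\notin J}(h_iz_i^2)^\rho\,h_i^{1+\rho}z_i^{-2\rho}\le CT^{-\rho}.\tag{28}$$

*The observations in $J$.* We use the quadratic form recursion of [16], keeping track of the probabilities. Let $\tilde Z_i=Z_i1_{\{i\in J\}}$, and define $\tilde S_n$, $\tilde V_n$ and $\tilde h_i$ from this design. Set $Q_n=\|\tilde V_n^{-1/2}\tilde S_n\|^2$ and $a_i=\tilde Z_i\tilde V_i^{-1}\tilde S_{i-1}$.

Apply the inequality $M^{-1}-I\ge I-M$ to $M=\tilde V_i^{-1/2}\tilde V_{i-1}\tilde V_i^{-1/2}$. It shows that $\tilde V_{i-1}^{-1}-\tilde V_i^{-1}\ge\tilde V_i^{-1}\tilde Z_i^T\tilde Z_i\tilde V_i^{-1}$. Expanding $Q_i$ and summing, we obtain

$$Q_n\le\sum_{i\le n}\big(2\langle a_i,\zeta_i\rangle-\|a_i\|^2\big)+\sum_{i\le n}\tilde h_i\|\zeta_i\|^2.$$

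By Lemma 3.7(iv) with $x=\Lambda$ and $y=1/4$, the first sum stays below $\Lambda$ with probability at least $1-4/\Lambda$.

For the second sum, note that $\tilde h_i\le p$ and $\tilde h_i\le\log\det\tilde V_i-\log\det\tilde V_{i-1}$. By (27), $\sum_i\tilde h_i\le C\Lambda$. Lemma 3.7(iii) gives

$$E\sup_n\Big|\sum_{i\le n}\tilde h_i\big(\|\zeta_i\|^2-E(\|\zeta_i\|^2|\mathcal F_{i-1})\big)\Big|^{q/2}\le CE\sum_i\tilde h_i^{q/2}\le C\Lambda.$$

By Markov's inequality, $\sup_nQ_n\le C\Lambda$ with probability at least $1-C\Lambda^{1-q/2}$. Since $\tilde V_n\le V_n$, on this event we have $\|\theta^T\tilde S_n\|\le C\Lambda^{1/2}$ whenever $\|\theta\|_{V_n}\le1$.

*The observations outside $J$.* If $i\le n$ and $\|\theta\|_{V_n}\le1$, then $\|Z_i\theta\|\le h_i^{1/2}$. Let $\zeta_i'$ be the variable $\zeta_i1\{h_i\Lambda\|\zeta_i\|^2\le1\}$ minus its conditional mean, and let $\zeta_i''=\zeta_i-\zeta_i'$. By the moment assumption and (28),

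$$E\sum_{i\notin J}h_i^{1/2}\|\zeta_i''\|\le2\Lambda^{(q-1)/2}E\sum_{i\notin J}h_i^{q/2}\le C\Lambda^{3/2}T^{-\rho}.$$

Outside an event of probability at most $C\Lambda^{3/2}T^{-\rho}$, the terms $\zeta_i''$ therefore contribute at most 1 to $\|\theta^TS_n\|$, for all the pairs $(\theta,n)$ under consideration.

For a fixed $\theta\in\Theta$, consider the martingale

$$\sum_{i\le n,\ i\notin J}1\{\|\theta\|_{V_i}\le1\}\,\theta^TZ_i^T\zeta_i'.$$

Its increments are bounded by $2\Lambda^{-1/2}$, and its conditional variances add up to at most 1. By Lemma 3.7(ii), its norm ever exceeds $2(N+1)\Lambda^{1/2}$ with probability at most $2(e/8)^{(N+1)\Lambda}\le2T^{-N-1}$. The union of these events over $\Theta$ has probability at most $2/T$. When $\|\theta\|_{V_n}\le1$, all the indicators in the sum equal 1.

Adding the three contributions and the three exceptional probabilities completes the proof. □

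## C Proof of Corollary 4.3

*Part (b).* We may assume that $q\le4$. We use Chow's strong law (Theorem 2.18 of [11]): martingale differences which satisfy $(M_{q/2})$ have averages tending to zero a.s. It shows first that $n^{-1}\sum_{i\le n}\|\varepsilon_i\|^2$ is a.s. bounded. Since $\|r_i\|_{C^s(B)}\le C(1+\|\varepsilon_i\|)$, we get $\sup_n\|\mathcal R_n^*\|_{C^s(B)}<\infty$ a.s.

For each fixed $\beta\in B$, the same law gives

$$\mathcal R_n^*(\beta)-\frac1n\sum_{i=1}^nE[r_i(\beta)r_i(\beta)^T|\mathcal F_{i-1}]\to0\quad\text{a.s.}\tag{29}$$

Each conditional expectation is at least $A_i(\beta)^{-1/2}A_i^{1/2}\overline R_iA_i^{1/2}A_i(\beta)^{-1/2}$. By $(H)$, this matrix is at least $cI$, for a random $c>0$ which does not depend on $i$ or $\beta$.

Apply (29) on a countable dense subset of $B$. Since the functions $\mathcal R_n^*$ are uniformly Lipschitz, $\mathcal R_n^*\ge(c/2)I$ on $B$ for all large $n$. For the remaining $n$, we have $\mathcal R_n^*\ge I/(n+1)$.

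This proves $(W)$ for Example 2.2. It follows for Example 2.3 as well, because $\tilde\beta_n\to\beta_0$ a.s. The rate is (4) with $\kappa_n=1$.

*Part (c).* By (29) at $\beta_0$ and the Lipschitz bound, $\delta_i:=\|\mathcal R_{i-1}(\beta_0)^{-1}-\overline R^{-1}\|\to0$ a.s. in both examples. The numbers $\pi_{ni}=\|X_i\overline M_n^{-1/2}\|^2$ satisfy $\sum_{i\le n}\pi_{ni}\le C$ and $\max_{i\le n}\pi_{ni}\to0$. By (20) and Toeplitz's lemma,

$$\|\overline M_n^{-1/2}H_n(\hat\beta_n)\overline M_n^{-1/2}-I\|\le\sum_{i\le n}\pi_{ni}\big(C\delta_i+D\|\hat\beta_n-\beta_0\|\big)\to0\quad\text{a.s.}$$

In view of (19), it remains to prove that $\overline M_n^{-1/2}S_n(\hat\beta_n)\xrightarrow{d}N(0,I)$.

For a martingale in a Hilbert space, stopping gives the inequality $P(\|N_n\|\ge x)\le y/x^2+P(\langle N\rangle_n>y)$. It shows that $\|\overline M_n^{-1/2}S_n\|_{\mathbb H^p}=O_P(1)$. Since $\mathbb H\subset C^1(B)$ and $\hat\beta_n\to\beta_0$, we may replace $S_n(\hat\beta_n)$ by $S_n(\beta_0)$. As $\sum_{i\le n}\pi_{ni}\delta_i^2\to0$ a.s., the same inequality lets us replace $S_n(\beta_0)$ by

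$$\overline g_n=\sum_{i=1}^nX_i^TA_i^{1/2}\overline R^{-1}A_i^{-1/2}\varepsilon_i.$$

The conditional covariances of the terms of $\overline M_n^{-1/2}\overline g_n$ add up to $I$. Their conditional $q$-th moments add up to $O(\sum_i\pi_{ni}^{q/2})=o(1)$ a.s. The martingale central limit theorem (Corollary 3.1 of [11]) and the Cramér–Wold device finish the proof. □
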